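# A Sharp $k$-Variance Bound for Trained Graph Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization of a graph neural network (GNN) can be bounded by the Wasserstein $k$-variance of any more expressive graph encoder, provided that this encoder is fixed before training. The bound therefore cannot use the concentration that training creates. We remove this restriction. For an arbitrary class of encoders and all Lipschitz predictors, the margin generalization gap is at most a constant times the $k$-variance of the *selected* encoder plus the Gaussian complexity of the class. The constant is absolute, there is no logarithmic factor, and the variance may be computed on the training embeddings. Both terms are necessary. In case studies, the dependence on the $k$-variance of Weisfeiler–Leman histograms becomes a dependence on their ordinary variance, and the required sample size can drop from exponential to polynomial.

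## 1 Introduction

A GNN classifies a graph in two stages: an encoder embeds the graph, and a predictor reads off a label. The *expressivity* of the encoder determines which graphs it can tell apart. Its *generalization* depends on how the embeddings are arranged. Expressive encoders can memorize a sample, but they can also gather each class into a few tight clusters.

Li, Geerts, Kim and Wang (2024) connected the two notions, building on Chuang et al. (2021). Suppose that an encoder $\lambda$ bounds $\phi$ in distinguishing power, so that $\phi=f\circ\lambda$. In the notation of Section 3, their main theorem bounds the generalization gap of $\psi\circ\phi$ by

$$
\sum_{c}\pi_c\,\frac{\operatorname{Lip}(\rho_\psi(\cdot,c))\operatorname{Lip}(f)}{\gamma}\,\operatorname{Var}_{M_c}(\lambda_\sharp\mu_c)+\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{$\dagger$}
$$

Here $\lambda$ must be chosen before the sample is drawn. If $\lambda$ is a Weisfeiler–Leman (WL) histogram, the variance is measured in a high-dimensional space that is unaffected by training. If $\lambda=\phi$, the variance describes the embedding actually used, but $\phi$ may not be trained. Two questions remain: (i) *Can the variance be measured on the trained embedding?* (ii) *What does the freedom to train the encoder cost?*

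**Present work.** We answer both questions up to absolute constants.

- We prove a bound of the form $(\dagger)$ simultaneously for all $\lambda$ in an arbitrary class $\Lambda$. The price is an additive term, the Gaussian complexity of $\Lambda$ (Theorem 5.1).
- We show that the variance can be replaced by a cluster index of the training embeddings. Up to constants and a class-proportion term, this index is never larger. For bounded embeddings of fixed dimension it is $O(m^{-1/2})$.
- We prove a matching worst-case lower bound (Proposition 5.2).
- We apply the bound to GNNs with sum or mean readout and give an exponential separation from $(\dagger)$ (Section 6).

*Concentration of the training embeddings thus certifies generalization once the complexity of the encoder class is added.*

## 2 Related work

Generalization of GNNs has been related to expressivity through VC dimension (Morris et al., 2023), linear margins (Franks et al., 2024), and graph metrics (Vasileiou et al., 2024; Maskey et al., 2025). Carrasco et al. (2025) bound Rademacher complexity by a sum of square roots of cell sizes, where the cells come from a fixed invariant or a fixed metric. Our cluster index is this quantity for a learned metric. Lipschitz classification in a fixed metric space was studied by von Luxburg and Bousquet (2004) and Gottlieb et al. (2014).

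The $k$-variance is due to Solomon et al. (2022). Park et al. (2026) develop transport bounds for transductive node classification, and Yu et al. (2026) relate generalization to the intrinsic dimension of embeddings. Wasserstein convergence uniformly over linear projections was studied by Lin et al. (2021) and Boedihardjo (2024).

The closest general tools for learned encoders are chain rules (Maurer, 2016; Chu and Raginsky, 2023). That of Tripuraneni et al. (2020) bounds the Gaussian complexity of a composite class, up to a negligible term, by $\log m$ times a sum of two terms. These are the Lipschitz-scaled complexity of the encoders and the complexity of the predictors on the *worst* encoder. Arguments based on sup-norm covers (e.g., Srebro et al., 2010) also lose logarithms and use worst-case samples. For the margin gap, we remove the logarithm and replace the worst encoder by the trained one. To our knowledge, no earlier bound does this for arbitrary encoder classes.

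## 3 Preliminaries

Throughout, $C$ is an absolute constant whose value may change, and balls are closed. Suprema are assumed measurable, which is automatic when the set $\mathcal G$ of graphs is countable.

**Graph encoders and margins.** Let $\mu$ be a distribution on $\mathcal G\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$. It has class probabilities $\pi_c>0$ and conditional distributions $\mu_c$. The sample $\mathcal S\sim\mu^m$ has empirical distribution $\mu_{\mathcal S}$ and contains $M_c$ graphs of class $c$. A graph encoder is a map from $\mathcal G$ to a metric space. An encoder $\lambda$ bounds $\phi$ in distinguishing power exactly when $\phi=f\circ\lambda$ for some $f$.

A predictor $\psi=(\psi_1,\dots,\psi_K)$ has margin $\rho_\psi(z,y)=\psi_y(z)-\max_{y'\ne y}\psi_{y'}(z)$. For $\gamma>0$, the generalization gap is

$$
\operatorname{gap}_\gamma(\psi\circ\phi)=\mu\big[\rho_\psi(\phi(G),y)\le0\big]-\mu_{\mathcal S}\big[\rho_\psi(\phi(G),y)\le\gamma\big].
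$$

**Wasserstein distance and $k$-variance.** Let $\mathcal W_1$ be the Euclidean 1-Wasserstein distance. For $\lambda:\mathcal G\to\mathbb R^d$,

$$
\operatorname{Var}_k(\lambda_\sharp\mu_c)=\mathbb E_{T,\tilde T\sim\mu_c^k}\,\mathcal W_1(\lambda_\sharp\mu_T,\lambda_\sharp\mu_{\tilde T}).
$$

The empirical version $\widehat{\operatorname{Var}}_c(\lambda)$ averages the same distance over disjoint subsets $T,\tilde T$ of the class-$c$ training graphs, each of size $\lfloor M_c/2\rfloor$. It is zero if $M_c<2$.

**Gaussian complexity.** For a class $\Lambda$ of encoders into $\mathbb R^d$ and independent standard Gaussian vectors $\xi_i$, let

$$
\mathfrak G_m(\Lambda)=\mathbb E_{\mathcal S}\,\mathbb E_\xi\sup_{\lambda\in\Lambda}\frac1m\sum_{i=1}^m\langle\xi_i,\lambda(G_i)\rangle .
$$

We use the majorizing measure theorem (Talagrand, 1987). Every nonempty $T\subset\mathbb R^k$ has subsets $T_n$, with $|T_0|=1$ and $|T_n|\le2^{2^n}$, such that

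$$
\sup_{t\in T}\sum_{n\ge0}2^{n/2}\operatorname{dist}(t,T_n)\le C\,\mathbb E\sup_{t\in T}\langle\xi,t\rangle. \tag{MM}
$$

## 4 Graph Embeddings: Key Properties

Fix scales $\kappa_1,\dots,\kappa_K>0$ and let $\kappa=\max_c\kappa_c$. Labelled embeddings $\bar\lambda(G,y)=(\lambda(G),y)$ lie in $\mathcal M=\mathbb R^d\times\mathcal Y$, which we equip with the metric

$$
D\big((x,c),(x',c')\big)=\begin{cases}\min\{1,\kappa_c\|x-x'\|\}&\text{if }c=c',\\ 1&\text{otherwise.}\end{cases}
$$

Let $\mathcal L$ be the set of 1-Lipschitz functions $\mathcal M\to[0,1]$. A *configuration* is a finite family $z=(z_j)_{j\in J}$ of points of $\mathcal M$.

**Definition 4.1.** Let $q(z)$ be the minimum of $\sum_l\sqrt{|P_l|}$ over partitions $(P_l)$ of $J$ in which each $\{z_j:j\in P_l\}$ lies in a ball of radius $1/32$. The *cluster index* of $\lambda$ on $\mathcal S$ is $Q_{\mathcal S}(\lambda)=q(\bar\lambda(\mathcal S))/m$.

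We always have $Q_{\mathcal S}(\lambda)\ge m^{-1/2}$. If $N$ such balls cover the labelled training embeddings, then $Q_{\mathcal S}(\lambda)\le\sqrt{N/m}$.

We need three geometric facts, proved in Appendix A. The first provides a cover together with a *witness*, a set of points showing that no much smaller cover does much better. It uses the greedy procedure of Charikar et al. (2001) for clustering with outliers.

**Lemma 4.2.** For every configuration $z$ and integer $N\ge1$, there are a nonempty set $A\subset\mathcal M$ of at most $8N$ centres and a set $W\subset J$ such that:

- (a) at most $|W|$ indices satisfy $D(z_j,A)>3/16$;
- (b) every ball of radius $1/16$ contains $z_j$ for at most $|W|/(8N)$ indices $j\in W$.

The second fact is that a Lipschitz function can be approximated on growing regions without revising earlier values.

**Lemma 4.3.** Let $A_0\subset A_1\subset\cdots$ be finite nonempty subsets of $\mathcal M$, and let $U_n=\{x:D(x,A_n)\le3/16\}$. One can assign to each $g\in\mathcal L$ functions $g_0,g_1,\ldots\in\mathcal L$ such that:

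- (a) $g_n\ge g$ everywhere, and $g_n\le g+7/16$ on $U_n$;
- (b) $g_{n+1}=g_n$ on $U_n$;
- (c) $(g_0,\dots,g_n)$ is determined by $A_0,\dots,A_n$ and one of $17$ symbols for each point of $A_n$.

The third fact relates the cluster index to covers and to random signs. Let $u(z,N)$ be the least number of indices left uncovered by $N$ balls of radius $1/32$. For independent uniform signs $\sigma_j$, let $\operatorname{Rad}(z)=\mathbb E\sup_{g\in\mathcal L}\sum_j\sigma_jg(z_j)$.

**Lemma 4.4.** Every configuration satisfies

$$
\sum_{n\ge0}\sqrt{2^n\,u(z,2^n)}\le7\,q(z)\qquad\text{and}\qquad q(z)\le C\operatorname{Rad}(z).
$$

## 5 Generalization Analysis

Fix a class $\Lambda$ of encoders into $\mathbb R^d$. Call $(\lambda,f,\psi,\gamma)$ *admissible* if $\lambda\in\Lambda$, $\gamma>0$, and

$$
\operatorname{Lip}(\rho_\psi(\cdot,c))\operatorname{Lip}(f)/\gamma\le\kappa_c\qquad\text{for all }c.
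$$

Write $\phi=f\circ\lambda$. With $m_c=\lceil m\pi_c\rceil$, the variance term of $(\dagger)$ at the expected class sizes is

$$
V_m(\lambda)=\sum_c\pi_c\,\kappa_c\operatorname{Var}_{m_c}(\lambda_\sharp\mu_c).
$$

### 5.1 Generalization bound

**Theorem 5.1.** There is an absolute constant $C$ such that the following hold for all $\mu$, $\Lambda$, $(\kappa_c)$, $m\ge1$ and $\delta\in(0,1)$.

(i) With probability at least $1-\delta$, all admissible $(\lambda,f,\psi,\gamma)$ satisfy

$$
\operatorname{gap}_\gamma(\psi\circ\phi)\le C\Big(V_m(\lambda)+\kappa\,\mathfrak G_m(\Lambda)+\sqrt{\tfrac Km}\Big)+\sqrt{\frac{\log(1/\delta)}{2m}}. \tag{1}
$$

(ii) With probability at least $1-\delta$, all admissible $(\lambda,f,\psi,\gamma)$ satisfy

$$
\operatorname{gap}_\gamma(\psi\circ\phi)\le C\Big(Q_{\mathcal S}(\lambda)+\kappa\,\mathfrak G_m(\Lambda)+\sqrt{\tfrac{\log(1/\delta)}m}\Big). \tag{2}
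$$

Moreover, for every sample and every $\lambda$,

$$
Q_{\mathcal S}(\lambda)\le C\Big(\sum_c\frac{M_c}m\,\kappa_c\widehat{\operatorname{Var}}_c(\lambda)+\sqrt{\tfrac Km}\Big). \tag{3}
$$

If $\Lambda=\{\lambda\}$, then $\mathfrak G_m(\Lambda)=0$. We recover the form of $(\dagger)$, uniformly over $f$ and $\psi$, up to the constant and a term $\sqrt{K/m}$ that covers fluctuating class proportions. At the other extreme, $\Lambda$ can be the GNN class itself and $f$ the identity. Then (2) and (3) bound the gap through the trained embeddings of the training graphs. Intermediate choices, such as a hidden layer, are also covered.

The proof is in Appendix B. We approximate the encoder and the predictor together, using $O(2^n)$ bits at level $n$. By Lemma 4.3, refining the predictor changes nothing on points that are already covered. The increments are therefore small enough to be summed without a logarithmic loss. The witnesses of Lemma 4.2 transfer covering information between the training sample and an independent copy.

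### 5.2 Concentration and the cost of training

Neither main term of (1) can be reduced by more than a constant factor in the worst case.

**Proposition 5.2.** Let $K=2$, $\kappa_1=\kappa_2=4$ and $v,p\in[8/\sqrt m,1]$. Consider all pairs $(\mu,\Lambda)$, in any dimension, with $\sup_{\lambda\in\Lambda}V_m(\lambda)\le v$ and $\kappa\mathfrak G_m(\Lambda)\le p$. The supremum over these pairs of the expected largest admissible gap lies between $(v+p)/C$ and $C(v+p)$.

The proof also gives a class in which every encoder has $V_m(\lambda)=O(m^{-1/2})$, while the expected gap of a trained classifier is at least $1/4$. Substituting a trained encoder into $(\dagger)$ without a complexity term is therefore invalid.

The coefficient one in $(\dagger)$ can be kept at the cost of a larger complexity term. This follows from a simpler, single-scale argument.

**Proposition 5.3.** With probability at least $1-\delta$, every admissible tuple has gap at most

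$$
\sum_c\kappa_c\,\mathbb E\Big[\frac{M_c}m\operatorname{Var}_{M_c}(\lambda_\sharp\mu_c)\Big]+\frac12\sqrt{\frac Km}+C\sqrt{\kappa\mathfrak G_m(\Lambda)}+\sqrt{\frac{\log(1/\delta)}{2m}},
$$

where the expectation is over the class size only.

**Remarks.** If the embeddings lie in a Euclidean ball of radius $\beta$, then $Q_{\mathcal S}(\lambda)\le\sqrt{K(1+64\kappa\beta)^d/m}$. In contrast, the $k$-variance can decay as slowly as $k^{-1/d}$. A common scale $\kappa_c=2^j$, $j\in\mathbb Z$, may be chosen after training: a union bound replaces $\delta$ by $\delta/(4(|j|+1)^2)$.

## 6 Case Studies

**Sum and mean readouts.** Consider $L$-layer message-passing networks, possibly with homomorphism counts as input features. Such a network assigns equal vectors to vertices with equal colours after $L$ rounds of the corresponding WL test (Morris et al., 2019; Xu et al., 2019; Barceló et al., 2021). Assume that finitely many colours occur. Let $\mathsf h(G)$ be the colour histogram, normalized in the case of mean readout. Then $\phi(G)=\Theta\,\mathsf h(G)$, where the columns of $\Theta$ are the vectors in $\mathbb R^d$ assigned to the colours. Let $\tau^2=\mathbb E\|\mathsf h(G)-\mathbb E\mathsf h(G)\|^2$.

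**Corollary 6.1.** Fix $B>0$. With probability at least $1-\delta$, all such networks with $\|\Theta\|_F\le B$, and all $\psi,\gamma$ with $\operatorname{Lip}(\rho_\psi(\cdot,c))/\gamma\le\kappa_c$ for every $c$, satisfy

$$
\operatorname{gap}_\gamma(\psi\circ\phi)\le C\Big(Q_{\mathcal S}(\phi)+\kappa B\tau\sqrt{\tfrac dm}+\sqrt{\tfrac{\log(1/\delta)}m}\Big).
$$

*Proof.* Let $\tilde{\mathsf h}=\mathsf h-\mathbb E\mathsf h$. Apply (2) to $\Lambda=\{\Theta\tilde{\mathsf h}:\|\Theta\|_F\le B\}$, with $f$ a translation. Translations preserve the cluster index, and

$$
m\,\mathfrak G_m(\Lambda)=B\,\mathbb E\Big\|\sum_i\xi_i\tilde{\mathsf h}(G_i)^\top\Big\|_F\le B\tau\sqrt{dm}.\qquad\square
$$

The WL embedding now enters through $\tau/\sqrt m$ instead of its $k$-variance. For mean readout, $\tau\le1$. The hidden width and the number of colours do not appear explicitly. Moreover, $B$ can be taken as $\sqrt d$ times a bound on $\|\Theta\|_{\mathrm{op}}$, the Lipschitz constant of the linear connecting map in $(\dagger)$.

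**An exponential separation.** Draw $s$ uniformly from $\{0,1\}^n$. Let $G_s$ consist of an isolated vertex and, for each $j$ with $s_j=1$, a disjoint clique on $j+1$ vertices. The label is the parity of $\sum_{j\in I}s_j$, for an unknown set $I$ containing $1$. The WL colours are the degrees, so $\mathsf h(G_s)=(1,2s_1,\dots,(n+1)s_n)$.

Take $\lambda=\mathsf h$ in $(\dagger)$, and any classifier with margin at least $\gamma$ on all these graphs. Flipping $s_1$ changes the label and moves the histogram by $2$. Hence $\operatorname{Lip}(\rho_\psi(\cdot,c))\operatorname{Lip}(f)/\gamma\ge1$. Each class is uniform on $2^{n-1}$ histograms at mutual distance at least $2$, so

$$
\operatorname{Var}_k(\lambda_\sharp\mu_c)\ge2(1-k2^{1-n}).
$$

Thus $(\dagger)$ is vacuous for all $m\le2^{n-2}$.

Now let $\Lambda$ consist of the sum readouts $\phi_a(G_s)=\sum_ja_js_j$ with $a\in[-1,1]^n$, and let $\kappa_c=4$. Then $\mathfrak G_m(\Lambda)\le n/\sqrt m$. The embeddings lie in $[-n,n]$, so $Q_{\mathcal S}\le C\sqrt{n/m}$. Take $a=\mathbf 1_I$ and the piecewise linear score equal to $(-1)^k$ at each integer $k$. This classifier has margin $1$ and is admissible with $\gamma=1/2$. By (2), every admissible classifier with zero empirical margin loss has error at most $\varepsilon$ once $m\ge C(n^2+\log(1/\delta))/\varepsilon^2$.

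## 7 Conclusion and limitations

The variance in a margin bound can be measured on a trained graph encoder. In the worst case, the cost of training is the Gaussian complexity of the encoder class, up to an absolute constant. Expressivity improves the bound when it reduces the cluster index by more than it increases this cost.

Our constants are large and have not been optimized, and we report no experiments. Theorem 5.1 recovers $(\dagger)$ only up to a constant and the class-proportion term, while Proposition 5.3 keeps the coefficient one with a weaker complexity term. The lower bound is a worst-case statement, and particular encoder classes may admit better bounds.

## A Proofs of Section 4

**Proof of Lemma 4.2.** Put $r=1/16$ and $J_0=J$. For $s=1,\dots,8N$, choose a centre $a_s$ whose $r$-ball contains $z_j$ for the largest possible number $\theta_s$ of indices $j\in J_{s-1}$. Obtain $J_s$ from $J_{s-1}$ by deleting all $j$ with $D(z_j,a_s)\le3r$. The numbers $\theta_s$ are nonincreasing. Let $A$ be the set of centres, $\theta=\theta_{8N}$ and $R=J_{8N}$. Then $R$ is the set of indices counted in (a), and every $r$-ball contains at most $\theta$ of its points.

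If $|R|\ge8N\theta$, take $W=R$.

Otherwise, choose for each $s$ a set $W_s\subset J_{s-1}$ of $\theta$ indices whose points lie within $r$ of $a_s$. These sets are disjoint, so their union $W$ has size $8N\theta>|R|$. An $r$-ball containing a point of $W_s$ lies within $3r$ of $a_s$. It therefore contains no point of $W_{s'}$ for $s'>s$. Each $r$-ball thus meets at most one $W_s$, which gives (b). $\square$

**Proof of Lemma 4.3.** Let $\hat g(a)=\lceil16g(a)\rceil/16$, which has $17$ possible values. Define

$$
\bar g_n(x)=\min\Big\{1,\ \min_{a\in A_n}\big(\hat g(a)+D(x,a)\big)\Big\}.
$$

Then $\bar g_n\in\mathcal L$ and $g\le\bar g_{n+1}\le\bar g_n$. On $U_n$ we have $\bar g_n\le g+\frac1{16}+2\cdot\frac3{16}=g+\frac7{16}$. Set $g_0=\bar g_0$ and, using McShane's extension formula,

$$
E_n(x)=\sup_{w\in U_n}\big(g_n(w)-D(x,w)\big),\qquad g_{n+1}=\max\{\bar g_{n+1},E_n\}.
$$

Inductively, $g_n\in\mathcal L$ and $g_n\ge\bar g_n\ge g$. On $U_n$ we have $E_n=g_n\ge\bar g_{n+1}$, which proves (b).

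If $g_n\le g+7/16$ on $U_n$, then $E_n\le g+7/16$ *everywhere*, because $g$ is 1-Lipschitz. Hence $g_{n+1}\le g+7/16$ on $U_{n+1}$, proving (a). Up to level $n$, the construction uses $g$ only through $\hat g|_{A_n}$, proving (c). $\square$

**Proof of Lemma 4.4.** Let $p_1\ge p_2\ge\cdots$ be the cell sizes of an optimal partition, padded with zeros. Then $u(z,2^n)\le\sum_{l>2^n}p_l\le\sum_{k\ge n}2^kp_{2^k}$. Therefore

$$
\sum_n\sqrt{2^nu(z,2^n)}\le\sum_k\sum_{n\le k}2^{(n+k)/2}\sqrt{p_{2^k}}\le\frac72\sum_k2^k\sqrt{p_{2^k}}\le7\sum_l\sqrt{p_l}.
$$

For the second inequality, let $\nu_j(s)=|\{i:D(z_i,z_j)\le s\}|$.

*Separated balls.* Suppose that $J'\subset J$ and radii $s_j\in(0,1]$ satisfy $D(z_j,z_k)>(s_j+s_k)/2$ for distinct $j,k\in J'$. The functions $h_j=(s_j/2-D(\cdot,z_j))_+$ have disjoint supports. If $j\ne k$ and $h_j(x),h_k(x')>0$, then $h_j(x)+h_k(x')\le D(x,x')$. Thus $\frac12+\sum_{j\in J'}\pm h_j\in\mathcal L$ for every choice of signs.

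Optimize these signs and use Khintchine's inequality $\mathbb E|\sum_i\sigma_ia_i|\ge\|a\|/2$. Since $h_j\ge s_j/4$ within distance $s_j/4$ of $z_j$, we obtain

$$
\sum_{j\in J'}s_j\sqrt{\nu_j(s_j/4)}\le8\operatorname{Rad}(z). \tag{4}
$$

*Neighbourhood sizes.* Put $s=1/256$. For each $j$, choose $s_j\in\{s4^{-i}:i\ge0\}$ maximizing $s_j/\sqrt{\nu_j(s_j)}$. The maximum exists because this ratio tends to zero with the radius. Comparing with the radii $s_j/4$ and $s$ gives

$$
\nu_j(s_j)\le16\,\nu_j(s_j/4),\qquad \nu_j(s)^{-1/2}\le(s_j/s)\,\nu_j(s_j)^{-1/2}.
$$

As in Vitali's covering lemma, scan the indices by decreasing $s_j$. Keep an index when it satisfies the separation condition with all those already kept. Every $k$ then has a kept $j$ with $D(z_k,z_j)\le s_j\le s$, and so $\nu_k(2s)\ge\nu_j(s)$. By (4),

$$
\sum_k\nu_k(2s)^{-1/2}\le\sum_{j\text{ kept}}\frac{\nu_j(s_j)}{\sqrt{\nu_j(s)}}\le\frac4s\sum_{j\text{ kept}}s_j\sqrt{\nu_j(s_j/4)}\le\frac{32}s\operatorname{Rad}(z). \tag{5}
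$$

*The partition.* Write $\nu_j=\nu_j(1/128)$. Repeatedly pick an unassigned $j$ with the largest $\nu_j$. Let $P_j$ consist of all unassigned indices whose points lie within $1/32$ of $z_j$. Then

$$
2\sqrt{|P_j|}\le\sqrt{\nu_j}+\frac{|P_j|}{\sqrt{\nu_j}}\le\sqrt{\nu_j}+\sum_{k\in P_j}\nu_k^{-1/2}.
$$

The picked points are more than $1/32$ apart. Sum over them, bounding the first terms by (4) with all radii $1/32$, and the remaining terms by (5). $\square$

## B Proofs and details of Section 5

### B.1 A bound on a double sample

Fix $2m$ labelled graphs $(G_j,y_j)$, indexed by $J=\{1,\dots,m\}\times\{\pm1\}$. Independent uniform signs $\epsilon_i$ split $J$ into $J_+=\{(i,\epsilon_i):i\le m\}$ and $J_-=J\setminus J_+$. Let $Y$ be the set of configurations $(\bar\lambda(G_j,y_j))_{j\in J}$ with $\lambda\in\Lambda$. Put

$$
\Gamma=\kappa\,\mathbb E_\xi\sup_{\lambda\in\Lambda}\sum_{j\in J}\langle\xi_j,\lambda(G_j)\rangle,
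$$

$$
\Delta(z,g)=|\{j\in J_+:g(z_j)=1\}|-|\{j\in J_-:g(z_j)>0\}|.
$$

**Lemma B.1.** There are an absolute constant $C_0$ and a random integer $n_0=n_0(\epsilon)\ge0$, with $\mathbb E2^{n_0}\le2$, such that

$$
\Delta(z,g)\le C_0\Big(q(z|_H)+\Gamma+\sqrt{2^{n_0}m}\Big)
$$

for all $z\in Y$, all $g\in\mathcal L$, and both $H\in\{J_+,J_-\}$.

*Proof.* We may assume $\Gamma<\infty$. For $t\in\mathbb R^J$, write $X(t)=\sum_{j\in J_+}t_j-\sum_{j\in J_-}t_j$.

*Step 1: approximating the encoder.* Apply (MM) to the vectors $(\lambda(G_j))_{j\in J}\in\mathbb R^{2md}$. We obtain sets $Y_n\subset Y$ with $|Y_n|\le2^{2^n}$, and approximations $z^n\in Y_n$ to each $z\in Y$, such that

$$
r_n:=\Big(\sum_jD(z_j,z_j^n)^2\Big)^{1/2}\quad\text{satisfies}\quad\sum_n2^{n/2}r_n\le C\Gamma. \tag{6}
$$

Let $B_n=\{j:D(z_j,z_j^n)>1/32\}$ and $b_n=|B_n|$. Then $b_n\le(32r_n)^2$.

*Step 2: approximating the predictor.* For every element of $Y_n$, fix centres and a witness from Lemma 4.2 with $N=2^n$. Let $W_n$ be the witness of $z^n$, and let $w_n=|W_n|$. Let $A_n$ be the union of the centres of $z^0,\dots,z^n$, so that $|A_n|\le16\cdot2^n$. Take $U_n$ and $g_n$ from Lemma 4.3. At most $w_n$ indices have $z_j^n\notin U_n$.

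Define

$$
\omega(s)=\min\{1,(4s-2)_+\},\qquad t_j^n=\omega(g_n(z_j^n)),\qquad e_n=w_n+b_n.
$$

Consider $j\notin B_n$. If $g(z_j)=1$, then $g_n(z_j^n)\ge31/32$ and $t_j^n=1$. If $g(z_j)=0$ and $z_j^n\in U_n$, then $g_n(z_j^n)\le15/32$ and $t_j^n=0$. Consequently, for every $n$,

$$
\Delta(z,g)\le X(t^n)+e_n. \tag{7}
$$

The function $\omega\circ g_{n+1}$ is 4-Lipschitz, and it agrees with $\omega\circ g_n$ on $U_n$. Passing through the vector $(\omega(g_{n+1}(z_j^n)))_j$ gives

$$
\|t^{n+1}-t^n\|\le4(r_n+r_{n+1})+\sqrt{w_n}. \tag{8}
$$

*Step 3: one event for all classifiers.* Let $\mathcal T_n$ contain all vectors $t^n$, $\mathbf 1_{W_n}$ and, for $n\ge1$, $t^n-t^{n-1}$, as $z$ and $g$ vary. This set does not depend on $\epsilon$. There are at most $2^{2^{n+1}}$ sequences $(z^0,\dots,z^n)$. By Lemma 4.3(c),

$$
|\mathcal T_n|\le3\cdot2^{2^{n+1}}\cdot17^{16\cdot2^n}\le e^{48\cdot2^n}.
$$

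Hoeffding's inequality gives $\Pr[|X(t)|>a\|t\|]\le2e^{-a^2/4}$. Hence

$$
|X(t)|\le15\cdot2^{n/2}\|t\|\qquad\text{for all }t\in\mathcal T_n \tag{9}
$$

fails with probability at most $2e^{-8\cdot2^n}$. By Cauchy–Schwarz it never fails for large $n$. Let $n_0\ge0$ be the least integer such that (9) holds for all $n\ge n_0$. Then

$$
\mathbb E2^{n_0}\le1+\sum_n2^{n+2}e^{-8\cdot2^n}\le2.
$$

*Step 4: passing to one half.* Put $u_n=u(z|_H,2^n)$. Suppose that $n\ge n_0$ and $w_n\ge900\cdot2^n$. Applying (9) to $\mathbf 1_{W_n}$ gives

$$
|W_n\cap H|\ge\tfrac12\big(w_n-15\sqrt{2^nw_n}\big)\ge w_n/4.
$$

Take any $2^n$ balls of radius $1/32$. If one of them contains $z_j$ with $j\notin B_n$, then the concentric ball of radius $1/16$ contains $z_j^n$. By Lemma 4.2(b), the balls cover at most $w_n/8$ indices of $W_n\setminus B_n$. Thus $u_n\ge w_n/4-w_n/8-b_n$, that is,

$$
w_n\le8(u_n+b_n). \tag{10}
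$$

*Step 5: summing the chain.* Let $n_1$ be the first $n\ge n_0$ with $e_n\le1800\cdot2^n$. It exists because $e_n\le4m$. For $n_0\le n<n_1$, either (10) applies or $w_n<900\cdot2^n<b_n$. In both cases,

$$
1800\cdot2^n<e_n\le9(u_n+b_n). \tag{11}
$$

In particular, $\sqrt{w_n}\le3\sqrt{u_n}+96r_n$ in this range. Telescoping from $n_0$ to $n_1$ and using (8) and (9), we get

$$
X(t^{n_1})\le15\sqrt{2^{n_0+1}m}+C\sum_{n\ge0}2^{n/2}\big(r_n+\sqrt{u_n}\big).
$$

It remains to bound $e_{n_1}$. If $n_1=n_0$, then $e_{n_1}\le\min\{4m,1800\cdot2^{n_0}\}\le C\sqrt{2^{n_0}m}$. Otherwise, apply (11) at $n=n_1-1$ to obtain

$$
e_{n_1}\le3600\cdot2^n\le C\sqrt{2^n(u_n+b_n)}\le C\,2^{n/2}\big(\sqrt{u_n}+r_n\big).
$$

Now use (7) at level $n_1$, then (6) and Lemma 4.4. $\square$

### B.2 Proof of Theorem 5.1

*Reduction to Lipschitz functions.* For an admissible tuple, consider

$$
(x,c)\mapsto\min\big\{1,\big(1-\rho_\psi(f(x),c)/\gamma\big)_+\big\}.
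$$

This function is 1-Lipschitz for $D$ on $\lambda(\mathcal G)\times\mathcal Y$. It extends to some $g\in\mathcal L$ by McShane's formula and truncation. It equals $1$ exactly when the margin is at most $0$, and it is positive exactly when the margin is below $\gamma$. Thus

$$
\operatorname{gap}_\gamma(\psi\circ\phi)\le\Xi_{\mathcal S}(\lambda,g):=\mu[g\circ\bar\lambda=1]-\mu_{\mathcal S}[g\circ\bar\lambda>0]. \tag{12}
$$

*Symmetrization.* Let $\mathcal S'$ be an independent copy of $\mathcal S$, and define

$$
\Omega_1=\sup_{\lambda,g}\big(\Xi_{\mathcal S}(\lambda,g)-C_0\,\mathbb E_{\mathcal S'}Q_{\mathcal S'}(\lambda)\big),\qquad
\Omega_2=\sup_{\lambda,g}\big(\Xi_{\mathcal S}(\lambda,g)-C_0\,Q_{\mathcal S}(\lambda)\big).
$$

Write $\mu=\mathbb E\mu_{\mathcal S'}$ and move the expectation over $\mathcal S'$ outside the supremum by Jensen's inequality. The pair $(\mathcal S',\mathcal S)$ has the same law as the halves $(J_+,J_-)$ of $2m$ independent examples. Apply Lemma B.1 with $H=J_+$ for $\Omega_1$ and $H=J_-$ for $\Omega_2$. Since $\mathbb E\Gamma\le2m\kappa\mathfrak G_m(\Lambda)$,

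$$
\mathbb E\Omega_1,\ \mathbb E\Omega_2\le2C_0\,\kappa\mathfrak G_m(\Lambda)+C_0\sqrt{2/m}. \tag{13}
$$

Replacing one point changes $q$ by at most $1$, since the new point can form its own cell. Replacing one example therefore changes $\Omega_1$ by at most $1/m$ and $\Omega_2$ by at most $(1+C_0)/m$. McDiarmid's inequality for $\Omega_2$, together with $Q_{\mathcal S}\ge m^{-1/2}$, proves (2). McDiarmid's inequality for $\Omega_1$ proves (1), once we show that

$$
\mathbb EQ_{\mathcal S'}(\lambda)\le C\big(V_m(\lambda)+\sqrt{K/m}\big)\qquad\text{for each fixed }\lambda. \tag{14}
$$

*Population variance.* Let $\beta_c(k)$ be the expectation of $\operatorname{Rad}$ for $k$ independent labelled embeddings from class $c$. This function is nondecreasing and subadditive. Subtracting the mean of $g$ costs at most $\mathbb E|\sum_i\sigma_i|\le\sqrt k$. Introduce independent copies $z_i'$ and use the symmetry of each pair $(z_i,z_i')$. As $g(\cdot,c)$ is $\kappa_c$-Lipschitz,

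$$
\beta_c(k)\le\mathbb E\sup_{g\in\mathcal L}\sum_{i=1}^k\big(g(z_i)-g(z_i')\big)+\sqrt k\le k\kappa_c\operatorname{Var}_k(\lambda_\sharp\mu_c)+\sqrt k.
$$

The class size $M_c'$ in $\mathcal S'$ has mean $m\pi_c$, and $\mathbb E\lceil M_c'/m_c\rceil\le4m\pi_c/m_c$. Indeed, if $m_c=1$, the expectation equals $m\pi_c$. Otherwise it is at most $2$, while $m_c\le2m\pi_c$. Hence

$$
\mathbb E\beta_c(M_c')\le4m\pi_c\big(\kappa_c\operatorname{Var}_{m_c}(\lambda_\sharp\mu_c)+m_c^{-1/2}\big).
$$

Now $\operatorname{Rad}$ is subadditive over classes, and $\sum_c\pi_cm_c^{-1/2}\le\sqrt{K/m}$. Lemma 4.4 gives (14).

*Empirical variance.* Consider uniform signs $\sigma$ on the $M_c$ training points of class $c$, and put $e=|\sum_j\sigma_j|$. Flip $\lfloor e/2\rfloor$ uniformly chosen majority signs. If $e$ is odd, set one further uniformly chosen majority sign to zero. The resulting vector $\sigma'$ describes a uniform pair of disjoint subsets of size $\lfloor M_c/2\rfloor$. Also $\mathbb E\|\sigma-\sigma'\|_1=\mathbb Ee\le\sqrt{M_c}$.

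The value of $\operatorname{Rad}$ on this class is therefore at most $\lfloor M_c/2\rfloor\kappa_c\widehat{\operatorname{Var}}_c(\lambda)+\sqrt{M_c}$. Summing over classes and applying Lemma 4.4 proves (3). $\square$

### B.3 Proof of Proposition 5.2

The upper bound follows from (12)–(14).

For the lower bound, take $N\le m$ non-isomorphic graphs with equal probabilities, and independent uniform labels in $\{\pm1\}$. Let $Z_G$ be the sum of the training labels of $G$. Let $s(G)\in\{\pm1\}$ be its sign, with ties broken arbitrarily. Use the classifier with margin $y\,s(G)$, and take $\gamma=1/2$. Its risk is $1/2$, and its gap is $\frac1{2m}\sum_G|Z_G|$.

We have $\mathbb EZ_G^2=m/N$ and $\mathbb EZ_G^4\le4(m/N)^2$. Hölder's inequality gives $\mathbb E|Z_G|\ge\frac12\sqrt{m/N}$. The expected gap is thus at least $\frac14\sqrt{N/m}$. This classifier is admissible in each of two settings.

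1. Let $\Lambda$ contain one encoder, which maps the graphs to orthonormal vectors. Then $s$ is a $\sqrt2$-Lipschitz function of the embedding, and $\mathfrak G_m(\Lambda)=0$. Here $\mathcal W_1$ is $\sqrt2$ times total variation, so $\operatorname{Var}_k\le\sqrt{N/k}$ and $V_m\le\sqrt{32N/m}$. Choosing $N=\lfloor mv^2/32\rfloor$ gives expected gap at least $v/32$.

2. Let $\Lambda$ contain all encoders with values $\pm1$, and select $\lambda=s$. Every encoder has $\operatorname{Var}_k\le\sqrt{2/k}$, so $V_m\le8/\sqrt m\le v$. Also $\mathfrak G_m(\Lambda)\le\sqrt{N/m}$. Choosing $N=\lfloor mp^2/16\rfloor$ gives expected gap at least $p/32$.

This proves the proposition. The second setting with $N=m$ is the example mentioned after its statement. $\square$

### B.4 Proof of Proposition 5.3

Put $p=\kappa\mathfrak G_m(\Lambda)$. We may assume $p\le1$. By (12), the gap is at most

$$
F_{\mathcal S}(\lambda)=\sup_{g\in\mathcal L}\int g\circ\bar\lambda\;d(\mu-\mu_{\mathcal S}).
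$$

Fix $\lambda$ and split by class. The discrepancy in class proportions contributes at most $\frac12\sum_c\mathbb E|\pi_c-M_c/m|\le\frac12\sqrt{K/m}$ to $\mathbb EF_{\mathcal S}(\lambda)$. Given $M_c$, class $c$ contributes at most $\frac{M_c}m\kappa_c\operatorname{Var}_{M_c}(\lambda_\sharp\mu_c)$, by convexity of $\mathcal W_1$. So the first two terms of the proposition bound $\mathbb EF_{\mathcal S}(\lambda)$.

For a distribution $\nu$, let $\varrho_\nu(\lambda,\lambda')=\int D(\bar\lambda,\bar\lambda')\,d\nu$. The integrand is $\sqrt2\kappa$-Lipschitz in the pair of embeddings and vanishes when $\lambda=\lambda'$. Gaussian symmetrization and the Sudakov–Fernique comparison give

$$
\mathbb E\sup_{\lambda,\lambda'}|\varrho_{\mu_{\mathcal S}}-\varrho_\mu|\le Cp.
$$

By Markov's inequality, there is a fixed sample $\mathcal S_0$ on which both this supremum and $\kappa$ times the empirical Gaussian complexity are at most $Cp$. Sudakov's minoration on $\mathcal S_0$ gives a $\sqrt p$-net $\Lambda_0\subset\Lambda$ for $\varrho_{\mu_{\mathcal S_0}}$ with $\log|\Lambda_0|\le Cmp$. (A single encoder suffices if $p=0$.) It is a $C\sqrt p$-net for $\varrho_\mu$.

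We have $|F_{\mathcal S}(\lambda)-F_{\mathcal S}(\lambda')|\le(\varrho_\mu+\varrho_{\mu_{\mathcal S}})(\lambda,\lambda')$. Each $F_{\mathcal S}(\lambda')$ has bounded differences $1/m$, so the sub-Gaussian maximal inequality on $\Lambda_0$ yields

$$
\mathbb E\sup_\lambda\big(F_{\mathcal S}(\lambda)-\mathbb EF_{\mathcal S}(\lambda)\big)\le\sqrt{\frac{\log|\Lambda_0|}{2m}}+C\sqrt p\le C\sqrt p.
$$

This supremum also has bounded differences $1/m$, and McDiarmid's inequality completes the proof. $\square$
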